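# The limits of adaptive estimation for varying coefficient models with covariate-dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive estimators for varying coefficient models attain the variance of local likelihood without knowing the error density, provided the error is independent of the covariates. In this article we determine how far that assumption can be relaxed. The error has conditional mean zero and is independent of the scalar index variable given $p$ bounded continuous covariates. Its conditional density has Hölder smoothness $s$ in the covariates. The conditional density of the index has smoothness $\gamma$ in the covariates and $\kappa$ in the index, and the coefficient functions have smoothness $\beta$. Under moment, information and positivity conditions, we find the exact local asymptotic minimax variance at an interior point, for a given kernel and a bandwidth of optimal order. If
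$$\frac sp+\max\Big\{\frac\gamma p,\frac{\kappa}{2\beta+1}\Big\}>\frac{\beta}{2\beta+1},$$
it is the local likelihood variance, and we construct an estimator that attains it. Otherwise it is the weighted least squares variance, however large the Fisher information is. When the inequality is strictly reversed, every estimator also fails to be adaptive at some fixed distribution with homoscedastic errors.

*AMS subject classifications:* 62G08, 62G20, 62C20

*Keywords:* Adaptive estimation; Curse of dimensionality; Efficiency bound; Local likelihood; Varying coefficient models

## 1. Introduction

Varying coefficient models [7] allow the effects in a linear regression to change with an index variable. Smoothing is carried out over the index alone, so the rate of convergence does not deteriorate with the number of covariates; see [5] for a survey. Let $y$ be the response, $u\in[0,1]$ the index, $z\in[0,1]^p$ the covariates, and $\mathbf x=(1,z^T)^T$. The model is
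$$y=g(u)^T\mathbf x+\epsilon, \tag{1.1}$$
where $g$ is a vector of unknown smooth functions.

Adaptation to an unknown error density was studied by Stone [15] and Bickel [1], and for kernel regression by Linton and Xiao [9]. Chen, Wang and Yao [3] treated (1.1). They estimate the density from pooled residuals and maximize the resulting local likelihood. In their asymptotic variance, the inverse Fisher information takes the place of the error variance. They assume that $\epsilon$ is independent of $(u,\mathbf x)$, and remark in their Appendix that independence from $\mathbf x$ can be relaxed, without saying how far. Young, Shah and Samworth [16] recently obtained adaptation without independence in general nonparametric regression, where one smooths over all the covariates. In (1.1), however, a window in $u$ contains the whole range of $z$. An error distribution that varies in $p$ dimensions must then be handled with the accuracy of a one-dimensional smoother.

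In this article we replace independence by
$$\mathrm E(\epsilon\mid z)=0,\qquad \epsilon\text{ is independent of }u\text{ given }z. \tag{1.2}$$
With the smoothness indices of the abstract, all positive, put
$$\eta=\frac sp+\max\Big\{\frac\gamma p,\frac\kappa{2\beta+1}\Big\},\qquad \eta_0=\frac\beta{2\beta+1}. \tag{1.3}$$
Under the conditions in the Appendix, we show that the whole gain from adaptation is available when $\eta>\eta_0$. When $\eta\le\eta_0$, none of it is available in the local asymptotic minimax sense. The bound is then that of weighted least squares, the analogue of Chamberlain's bound [2] for a conditional mean restriction. Thus the curse of dimensionality reappears in the efficiency, although the rate is unaffected.

Our lower bounds use the random sign mixtures of Robins et al. [13], which Kennedy et al. [8] localized to study heterogeneous treatment effects. In those works, rough nuisance functions slow the rate. Here we choose the mixtures to cancel exactly the part of the score that is orthogonal to the error, which gives a sharp constant. Ritov and Bickel [12] gave earlier examples of information bounds that cannot be attained. Our estimator combines the wider window of [16], score matching [4], sample splitting [14], and a projection whose bias is a product of two approximation errors, as in [10,11].

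Section 2 presents the estimator and the main results, and Section 3 gives two examples. Section 4 contains a short discussion. The conditions and proofs are collected in the Appendix.

## 2. Adaptive estimation with covariate-dependent errors

### 2.1. Introduction to the problem

We observe $n$ independent copies of $(z,u,y)$ from a law $P$ satisfying (1.1) and (1.2). Let $w(z)$, $q(u\mid z)$ and $f(e\mid z)$ be the densities of $z$, of $u$ given $z$, and of $\epsilon$ given $z$. Define
$$\psi=-\partial_ef/f,\qquad I(z)=\mathrm E(\psi^2\mid z),\qquad \sigma^2(z)=\mathrm E(\epsilon^2\mid z).$$

Fix $u_0\in(0,1)$ and a bounded kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for integers $1\le j<\beta$. Let $h$ be a constant multiple of $n^{-1/(2\beta+1)}$. Write
$$K_h=h^{-1}K\{(u-u_0)/h\},\qquad \nu_0=\int K^2,\qquad r=(nh)^{-1/2}\asymp n^{-\eta_0}.$$
Our target is $\theta(P)=\int K_h\,g(u)\,du$. For $\beta=2$ and twice continuously differentiable $g$,
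$$\theta(P)=g(u_0)+\tfrac12h^2g''(u_0)\int v^2K(v)\,dv+o(h^2).$$
This is the common center of the least squares and adaptive estimators in [3]. Comparing estimators of $\theta(P)$ therefore amounts to comparing variances at the same bias. Estimation of $g(u_0)$ itself is considered in Section 3.

The two relevant information matrices are
$$J=\int I(z)\mathbf x\mathbf x^Tq(u_0\mid z)w(z)\,dz,\qquad J_0=\int\sigma^{-2}(z)\mathbf x\mathbf x^Tq(u_0\mid z)w(z)\,dz .$$
Since $\mathrm E(\epsilon\psi\mid z)=1$, the matrix $J-J_0$ is positive definite unless $f(\cdot\mid z)$ is normal for almost every $z$. We write $\Gamma$ for the same integral with weight $1$ in place of $I(z)$.

For laws $P,P'$ with the same $w$, let
$$d(P',P)=\sup|q'-q|+\Big[\iint\big\{(\sqrt{f'}-\sqrt f)^2+(\partial_e\sqrt{f'}-\partial_e\sqrt f)^2\big\}\,de\,dz\Big]^{1/2},$$
where primes label the components of $P'$. A *local sequence* at $P$ is a sequence $P_n$ that has the same $w$, satisfies the conditions in the Appendix with a common constant, and has $d(P_n,P)\to0$. Its coefficient functions need not converge.

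**Definition 2.1.** An estimator $\hat\theta$ is *adaptive along* $P_n$ if, with $\psi_n$ the score of $P_n$,
$$\hat\theta=\theta(P_n)+J^{-1}\frac1n\sum_{i=1}^nK_h(u_i)\,\mathbf x_i\,\psi_n(\epsilon_i\mid z_i)+o_p(r). \tag{2.1}$$
It is *adaptive at* $P$ if this holds for $P_n\equiv P$.

This is the expansion of the infeasible local likelihood estimator in [3, Eq. (4.2)], with the conditional score in place of the marginal one.

### 2.2. Computation: a cross-fitted algorithm

Let $k=\lceil\log n\rceil$, $\bar h=kh$, $W=K_h-K_{\bar h}$ and $\ell=\lceil\max(s,\gamma)\rceil$. Choose $D_1,D_2,\ldots\in C_c^\infty(\mathbb R^{p+1})$ whose span is dense in $L^2$ of every probability measure. Scale them so that all their derivatives of order at most $\ell+2$ are bounded by one. Split the sample into four equal parts, discarding at most three observations, and let $\mathbb P_1,\ldots,\mathbb P_4$ denote the four empirical means.

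**Algorithm 2.1.**

*Step 1 (pilot).* Divide $[0,1]$ into $\lceil1/h\rceil$ equal bins. Using the first part, fit (1.1) by least squares on each bin, with polynomial coefficient functions of degree less than $\beta$. Call the result $\tilde g$, and put $\tilde\epsilon=y-\tilde g(u)^T\mathbf x$.

*Step 2 (score).* With $\mathbf D=(D_1,\ldots,D_k)^T$, set
$$\hat\psi(e,z)=\mathbf D(e,z)^T\{\mathbb P_2\,\mathbf D\mathbf D^T(\tilde\epsilon,z)+k^{-1}\mathbf I\}^{-1}\,\mathbb P_2\,\partial_e\mathbf D(\tilde\epsilon,z),\qquad Y=\hat\psi(\tilde\epsilon,z).$$

*Step 3 (centering).* Divide $[0,1]^p$ into $M=\lceil(ne^{-\sqrt{\log n}})^{1/p}\rceil^p$ equal cubes. Let $\Phi$ be a basis of the piecewise polynomials of degree at most $\ell$, orthonormal in $L^2(dz)$, with each element supported in one cube. Split the third part into $k^3$ nearly equal batches, with means $\mathbb P_{3,j}$. Starting from $c_0=0$, compute
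$$c_j=c_{j-1}+k^{-1}\mathbb P_{3,j}\{\Phi\,(Y-\Phi^Tc_{j-1})\},\qquad \hat m=\Phi^Tc_{k^3}.$$

*Step 4 (update).* With $\hat\Gamma=\mathbb P_4(K_{\bar h}\mathbf x\mathbf x^T)$ and $\hat J=\mathbb P_4\{K_{\bar h}\mathbf x\mathbf x^T\partial_e\hat\psi(\tilde\epsilon,z)\}$, compute
$$\int K_h\tilde g\,du+\hat\Gamma^{-1}\mathbb P_4(K_{\bar h}\mathbf x\tilde\epsilon)+\hat J^{-1}\mathbb P_4\{W\mathbf x(Y-\hat m)\}. \tag{2.2}$$

The estimator $\hat\theta$ is the average of (2.2) over the four cyclic permutations of the parts. The inverse of a singular matrix is read as zero.

Using fresh batches in Step 3 avoids the bias caused by inverting an empirical Gram matrix. This allows $M$ to be almost as large as $n$, with no smoothness assumption on $w$.

### 2.3. Asymptotic results

**Theorem 2.1.** *Suppose that $\eta>\eta_0$ and that $P$ satisfies the conditions in the Appendix. Then the estimator of Algorithm 2.1 is adaptive along every local sequence at $P$, and*
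$$\sqrt{nh}\,\{\hat\theta-\theta(P_n)\}\xrightarrow{D}N(0,\nu_0J^{-1}).$$

We next show that this range cannot be enlarged. Let $\mathcal U_n(P,L)$ consist of the laws $P'$ that have the same $w$ as $P$, satisfy the conditions with constant $L$, and have $d(P',P)\le1/\log n$. For a nonzero vector $a$, define
$$R_{n,L}(P)=\inf_{T_n}\ \sup_{P'\in\mathcal U_n(P,L)}\mathrm E_{P'}\min\big[nh\{T_n-a^T\theta(P')\}^2,\ L\big].$$
The infimum is over all estimators, including those that depend on $P$.

**Theorem 2.2.** *For every $P$ satisfying the conditions in the Appendix,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}R_{n,L}(P)=\lim_{L\to\infty}\limsup_{n\to\infty}R_{n,L}(P)=\begin{cases}\nu_0\,a^TJ^{-1}a,&\eta>\eta_0,\\ \nu_0\,a^TJ_0^{-1}a,&\eta\le\eta_0.\end{cases}$$

The second value is attained by a one-step weighted least squares estimator. The center $P$ may have errors independent of $(u,z)$, as in [3]. Merely allowing nearby laws to have errors that depend on $z$ then removes the entire gain when $\eta\le\eta_0$.

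The reason is as follows. Suppose that $f$ and $q$ oscillate together in $z$, on a scale finer than the spacing of the data. Observations with $u$ near $u_0$ then favor those $z$ at which the error density is tilted in one direction. This tilt can conceal every effect of a change in $g$ except its effect on the mean.

The theorems of [3] concern a fixed law. The next result shows that the obstruction is also present in that setting.

**Theorem 2.3.** *Suppose that $\eta<\eta_0$. For every estimator there is a law $P$, not depending on $n$ and satisfying the conditions in the Appendix, at which the estimator is not adaptive. The law can be chosen so that $g=0$, both $u$ and $z$ are uniform, $\mathrm E(\mathbf x\mathbf x^T\mid u)$ and $\sigma^2(z)$ are constant, and each $f(\cdot\mid z)$ is infinitely differentiable.*

## 3. Examples

**Example 1** (*The critical number of covariates*). Take $\beta=2$, corresponding to local linear estimation. If $\kappa\ge2$, adaptation is possible for every $p$ and every $s>0$. If $\kappa<2$, the local likelihood variance is attained when
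$$p<\max\Big\{\frac{5(s+\gamma)}2,\ \frac{5s}{2-\kappa}\Big\},$$
and the least squares bound applies otherwise. In the Lipschitz case $s=\gamma=\kappa=1$, the full gain is available with four covariates and none with five. Theorem 2.3 applies from six covariates on.

**Example 2** (*Mean squared error at a point*). The dichotomy persists when the estimator is free to choose its bias. Below, $[g]_\beta$ is the Hölder seminorm defined in the Appendix.

**Corollary 3.1.** *Let $P$ satisfy the conditions in the Appendix, with $g=0$ and $f$ free of $z$. Put $V=1/I$ if $\eta>\eta_0$, and $V=\sigma^2$ otherwise. In the definition of $R_{n,L}$, replace $nh$ by $n^{2\eta_0}$ and $\theta(P')$ by the coefficient vector of $P'$ at $u_0$, and restrict the coefficient functions to have $[\,\cdot\,]_\beta\le1$. Then both iterated limits lie between $cV^{2\eta_0}$ and $CV^{2\eta_0}$, where $c,C>0$ depend only on $\beta$, $a$ and $\Gamma$.*

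Crossing the threshold therefore multiplies the risk by a factor of order $(\sigma^2I)^{2\eta_0}$, which can be arbitrarily large. For instance, consider $0.5N(-1,\varsigma^2)+0.5N(1,\varsigma^2)$, which is the third error distribution in [3] when $\varsigma=0.5$. The Cauchy–Schwarz inequality applied to $\mathrm E\{\psi\sin(\pi\epsilon)\}$ gives $\sigma^2I\ge\varsigma^{-2}e^{-\pi^2\varsigma^2}$, and this diverges as $\varsigma\to0$.

## 4. Discussion

We have determined when adaptive estimation in (1.1) survives dependence of the errors on the covariates. The answer involves the joint smoothness of the design. Theorem 2.3 shows that smoothness of the marginal density of $u$ and of $\mathrm E(\mathbf x\mathbf x^T\mid u)$ is not enough.

Two questions remain on the boundary $\eta=\eta_0$. Theorem 2.2 lets the Hölder constants grow, and we have not found the risk for a fixed constant. We also do not know whether an estimator can be adaptive at every fixed law on this boundary. Finally, Algorithm 2.1 was designed to reach the threshold, and we make no claim about its finite sample performance.

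## Appendix

For $\alpha>0$, let $[\,\cdot\,]_\alpha$ be the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the derivatives of order $\lceil\alpha\rceil-1$. The norm $\|\cdot\|_\alpha$ adds the supremum norms of all derivatives up to that order.

**Conditions.** The law satisfies (1.1), (1.2) and, for some finite $L$, the following.

1. The densities $w$ and $q$ take values in $[1/L,L]$.
2. $\|q(u\mid\cdot)\|_\gamma\le L$ for all $u$, and $\|q(\cdot\mid z)\|_\kappa\le L$ for all $z$.
3. The density $f$ is positive, jointly continuous, and absolutely continuous in $e$. For all $z$, $\mathrm E(\epsilon^4\mid z)\le L$ and $I(z)\le L$.
4. $\int\|f(e\mid\cdot)\|_s\,de\le L$.
5. $\|g\|_\beta\le L$.

Integration by parts gives $\mathrm E(\psi\mid z)=0$ and $\mathrm E(\epsilon\psi\mid z)=1$. Hence $I$ and $\sigma^2$ are bounded above and away from zero. Below, $C$ denotes a constant independent of $n$, and $n$ is taken sufficiently large.

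**Proof of Theorem 2.1.** Expectations are under $P_n$, and $\|\cdot\|$ is the norm of $L^2(P_n)$. Since $d(P_n,P)\to0$, we have $\psi_n\sqrt{f_n}\to\psi\sqrt f$ in $L^2(de\,dz)$, and so $I_n\to I$ in $L^1(dz)$. Put $\Delta=g_n-\tilde g$, so that $\tilde\epsilon=\epsilon+\mathbf x^T\Delta(u)$.

*The pilot.* Rescale $u$ within each bin and divide the Gram matrices by $nh$. By Condition 1, Bernstein's inequality and a union bound, their eigenvalues all lie in $[1/C,C]$ with probability tending to one. On this event, the mean squared error of $\tilde g(u)$ given the design is at most $C\{h^{2\beta}+(nh)^{-1}\}\le Cr^2$ for every $u$. Thus, for any deterministic intervals $\mathcal A_n\subset[0,1]$,
$$|\mathcal A_n|^{-1}\int_{\mathcal A_n}|\Delta|^2\,du=O_p(r^2). \tag{A.1}$$

*The score.* The coefficient vector in Step 2 has norm at most $k^{3/2}$. Hence $\hat\psi$ and its derivatives up to order $\ell+2$ are bounded by $k^2$.

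Let $\psi^\circ$ be the population version of $\hat\psi$, computed with the true errors. Since $\mathrm E\,\partial_e\mathbf D=\mathrm E\,\mathbf D\psi_n$, its coefficient vector minimizes $\|\psi_n-c^T\mathbf D\|^2+|c|^2/k$. Comparison with a fixed finite combination of the $D_j$ that approximates $\psi$ in $L^2(P)$ gives $\|\psi^\circ-\psi_n\|\to0$. By (A.1) and Chebyshev's inequality, the empirical moments in Step 2 differ from their population versions by $O_p(kr)$. The matrices being inverted have eigenvalues at least $1/k$. Therefore
$$\|\hat\psi-\psi_n\|=o_p(1). \tag{A.2}$$

*The centering.* Condition on the first two parts of the sample. Put
$$m(z)=\mathrm E\{\hat\psi(\epsilon,z)\mid z\},\qquad \tilde m(z)=\mathrm E(Y\mid z).$$
By (A.2), Condition 4 and (A.1), respectively,
$$\|m\|=o_p(1),\qquad\|m\|_s\le Ck^2,\qquad\sup|\tilde m-m|=O_p(k^2r). \tag{A.3}$$

Let $\Pi$ be the projection in $L^2(w)$ onto the span of $\Phi$, and write $\Pi\tilde m=\Phi^Tc_*$. The matrix $G=\mathrm E\,\Phi\Phi^T$ is block diagonal, with eigenvalues in $[1/L,L]$. The errors $d_j=c_j-c_*$ satisfy
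$$d_j=(\mathbf I-G/k)\,d_{j-1}+Z_j,$$
where the $Z_j$ are martingale differences. Since $|\Phi|^2\le CM$ and each batch has at least $n/(Ck^3)$ observations,
$$\mathrm E|Z_j|^2\le C(Mk/n)\,(k^4+\mathrm E|d_{j-1}|^2).$$
The ratio $M/n$ tends to zero faster than every power of $1/k$, so
$$\mathrm E|d_j|^2\le\{1-1/(2Lk)\}\,\mathrm E|d_{j-1}|^2+CMk^5/n .$$
As $|d_0|\le Ck^2$, we obtain $\max_j\mathrm E|d_j|^2\le Ck^4$ and $\mathrm E|d_{k^3}|^2\to0$. With (A.3), this gives $\|\hat m\|=o_p(1)$.

Let $\omega(z)$ be any coordinate of $\mathbf x\int W(u)q_n(u\mid z)\,du$. The weight $W$ annihilates polynomials of degree less than $\beta$, and $\int|W|\le C$. Condition 2 therefore gives
$$\sup|\omega|\le C\bar h^{\kappa\wedge\beta},\qquad\|\omega\|_\gamma\le C. \tag{A.4}$$
Put $A_\omega=\mathrm E(\Phi\omega)$. Each block of $A_\omega$ has norm at most $CM^{-1/2}$, and $\mathbf I-G/k$ is a block diagonal contraction. Hence $\sup_z|\Phi^T(\mathbf I-G/k)^iA_\omega|\le C$ for all $i$.

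Unroll the recursion for $A_\omega^Td_{k^3}$. The initial term is $O(k^2e^{-k^2/L})$. Each of the $k^3$ martingale terms has variance at most $Ck^5/n$. Consequently
$$\mathrm E\{(\hat m-\Pi\tilde m)\,\omega\}=O_p(k^4n^{-1/2})=o_p(r),$$
where this expectation is over a new $z$.

Next,
$$\mathrm E\{(m-\Pi\tilde m)\omega\}=\mathrm E\{(m-\Pi m)(\omega-\Pi\omega)\}+\mathrm E\{\omega\,\Pi(m-\tilde m)\}.$$
By (A.3) and (A.4), the last term is $O_p(k^2r\bar h^{\kappa\wedge\beta})=o_p(r)$. By Taylor approximation on each cube, the first term is bounded by
$$Ck^2M^{-s/p}\min\{M^{-\gamma/p},\bar h^{\kappa\wedge\beta}\}.$$
If $\kappa\le\beta$, this is $n^{-\eta+o(1)}$. If $\kappa>\beta$, it is at most $n^{-s/p-\eta_0+o(1)}$. In both cases it is $o(r)$. We have proved that
$$\mathrm E\{W\mathbf x(m-\hat m)\}=o_p(r). \tag{A.5}$$

*The update.* Condition on the first three parts. Put $S=\mathbb P_4\{W\mathbf x(Y-\hat m)\}$ and $S^\circ=\mathbb P_4(K_h\mathbf x\psi_n)$. The summand of $S-S^\circ$ is
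$$W\mathbf x(Y-\hat m-\psi_n)-K_{\bar h}\mathbf x\psi_n .$$
By (1.2), (A.1), (A.2) and $\|\hat m\|=o_p(1)$, its second moment is $o_p(1/h)+O(1/\bar h)$. Since $\mathrm ES^\circ=0$, it follows that $S=S^\circ+\mathrm ES+o_p(r)$.

Let $\tilde I(z)=\mathrm E\{\partial_e\hat\psi(\epsilon,z)\mid z\}=\mathrm E(\hat\psi\psi_n\mid z)$. Taylor's theorem and (1.2) give
$$\mathrm E(Y-m\mid u,z)=\tilde I(z)\,\mathbf x^T\Delta(u)+O(k^2|\Delta(u)|^2).$$
By (A.2), $\tilde I\to I$ in $L^1(dz)$ in probability. Also $q_n(u\mid z)-q(u_0\mid z)\to0$ uniformly for $|u-u_0|\le\bar h$. Together with (A.1) and (A.5), these facts yield
$$\mathrm ES=J\int W\Delta\,du+o_p(r).$$

The same facts, with conditional variances of order $k^4/(n\bar h)$, show that $\hat J\to J$ and $\hat\Gamma\to\Gamma$ in probability. The statistic $\mathbb P_4(K_{\bar h}\mathbf x\tilde\epsilon)$ has conditional mean $\Gamma\int K_{\bar h}\Delta\,du+o_p(r)$ and conditional variance $O_p\{1/(n\bar h)\}=o_p(r^2)$. Thus (2.2) equals
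$$\int K_h\tilde g+\int K_{\bar h}\Delta+\int W\Delta+J^{-1}S^\circ+o_p(r)=\theta(P_n)+J^{-1}S^\circ+o_p(r).$$

Averaging over the four permutations proves (2.1). The covariance of the linear term, multiplied by $nh$, tends to $\nu_0J^{-1}$. Convergence of $f_n$ and $\psi_n^2f_n$ in $L^1$ makes $\psi_n^2$ uniformly integrable under $P_n$, so the Lindeberg theorem applies. □

**A family of alternatives.** Both lower bounds use the following construction. Fix $P$ and write $v=(u-u_0)/h$. Choose

- a vector function $\varphi\in C_c^\infty(\mathbb R)$ and a function $b\in C_c^\infty((0,1)^p)$;
- a smooth $F(e,z)$, compactly supported in $e$, with $\int F\,de=\int eF\,de=0$ for all $z$;
- a smooth $Q(v,z)$, compactly supported in $v$, with $\int Q\,dv=0$ for all $z$.

For a constant $N\ge1$, now let $M$ be the smallest $p$th power of an integer with $M\ge Nn$. Divide $[0,1]^p$ into $M$ equal cubes, and let $b_j$ be the rescaled copy of $b$ on cube $j$, with the same height. For $\tau\in\{-1,1\}^M$, put $b_\tau=\sum_j\tau_jb_j$. Note that $b_\tau^2$ does not depend on $\tau$. Set
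$$A=\rho M^{-s/p},\qquad B=\rho\min\{M^{-\gamma/p},h^\kappa\},$$
where $\rho>0$ is determined by $AB=r$. Then $\rho^2\asymp n^{\eta-\eta_0}$. Define
$$(A_t,B_t)=\begin{cases}(tA,B),&A\le B\sqrt h,\\ (A,tB),&A>B\sqrt h.\end{cases}$$
Let $P_{t,\tau}$ be the law with the same $w$ and with
$$g_t=g+tr\varphi(v),\qquad f_{t,\tau}=f+A_tb_\tau F,\qquad q_{t,\tau}=q+B_tb_\tau Q(v,z).$$

We regard $e=y-g(u)^T\mathbf x$ as the observed response. Let $\bar\psi$ be $\psi1\{|\psi|\le\log n\}$ minus its conditional mean given $z$. Then $\bar\psi\to\psi$ in $L^2(P)$. Put
$$\mu=r\varphi(v)^T\mathbf x,\qquad\alpha_1=\frac{B_tb_\tau Q}q,\qquad\alpha_2=\frac{A_tb_\tau F}f,\qquad\lambda=\mu\bar\psi+r\,b_\tau^2\,\frac{QF}{qf}.$$
Write $\alpha_1+\alpha_2=\zeta_\tau+t\xi_\tau$, where $\zeta_\tau$ and $\xi_\tau$ do not depend on $t$. Let $P^*_{t,\tau}$ have density $1+\zeta_\tau+t\lambda$ with respect to $P$. Finally, let $\bar P_t$ and $\bar P_t^*$ be the averages over $\tau$ of the $n$-fold products of $P_{t,\tau}$ and $P^*_{t,\tau}$.

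**Lemma A.1.** *Suppose that $\eta\le\eta_0$, or that $F=Q=0$. For fixed $N$ and $T$, there is an $L$ such that, for large $n$, all $P_{t,\tau}$ with $|t|\le T$ belong to $\mathcal U_n(P,L)$. Moreover, uniformly in $|t|\le T$,*
$$\mathrm{TV}(\bar P_t,\bar P^*_t)\le C|t|(1+|t|)N^{-1/2}+o(1),$$
*where $C$ does not depend on $N$ or $T$.*

**Proof.** We treat $\eta\le\eta_0$. When $F=Q=0$, the terms involving $A$ and $B$ vanish and the same argument applies.

Here $\rho=O(1)$, and $A$ and $B$ tend to zero polynomially. The perturbations of $f$ and $q$ have norms $O(\rho)$ in Conditions 2 and 4. The perturbation of $g$ has norm $O(rh^{-\beta})=O(1)$. Since $f$ is bounded below on the support of $F$, we have $\sup|\alpha_2|=O(A)$. Also
$$\partial_e\alpha_2=A_tb_\tau(\partial_eF+F\psi)/f$$
has conditional $L^2$ norm $O(A)$, uniformly in $z$. Hence Condition 3 holds and $d(P_{t,\tau},P)=O(A+B)$. This proves the first claim.

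The functions $\zeta_\tau$, $\xi_\tau$ and $\lambda$ have conditional mean zero given $z$ and tend to zero uniformly. In particular, $P^*_{t,\tau}$ is a probability law. We prove the second claim in two steps, using the Hellinger distance $H$, with $H^2=\int(\sqrt{dP'}-\sqrt{dP''})^2$ for two laws $P',P''$.

*Linearizing the shift.* Under $P_{t,\tau}$, the density of $(u,e)$ given $z$ is $q(1+\alpha_1)f_{t,\tau}(e-t\mu\mid z)$. Compare it with
$$qf\{(1+\alpha_1)(1+\alpha_2)+t\mu\bar\psi\}=qf\,(1+\zeta_\tau+t\xi_\tau+t\lambda). \tag{A.6}$$
The two agree when $\mu=0$, and hence outside a $u$-interval of length $O(h)$.

Inside that interval, write the increment of $\sqrt{f_{t,\tau}}$ as the integral of its derivative. This derivative converges to $-\psi\sqrt f/2$ in $L^2(de\,dz)$, and $|t\mu|\le Cr$. Continuity of translations in $L^2(de)$ and dominated convergence in $z$ give
$$\sqrt{f_{t,\tau}(e-t\mu\mid z)}=\sqrt f\,\big\{\sqrt{1+\alpha_2}+\tfrac12t\mu\bar\psi\big\}+o(r)$$
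in $L^2(de\,dz)$, uniformly in $u$, $t$ and $\tau$. The square root of (A.6) is
$$\sqrt{qf}\,\big[\sqrt{(1+\alpha_1)(1+\alpha_2)}+\tfrac12t\mu\bar\psi\{1+o(1)\}\big].$$
Since $\alpha_1\to0$ uniformly, the squared Hellinger distance for one observation is $o(hr^2)=o(1/n)$. Replacing $P_{t,\tau}$ by (A.6) therefore changes $\bar P_t$ by $o(1)$ in total variation.

*Removing $\xi_\tau$.* Condition on $z_1,\ldots,z_n$, whose law is the same throughout. Under either mixture, different cubes are then independent. Consider a cube containing $m$ observations. On this cube, $\zeta_\tau$ and $\xi_\tau$ equal its sign times functions $\zeta$ and $\xi$ that are free of $\tau$. The two conditional likelihoods relative to $P$ are
$$\Lambda_1=\frac12\sum_\pm\prod_{i=1}^m\{1+t\lambda_i\pm(\zeta_i+t\xi_i)\},\qquad\Lambda_0=\frac12\sum_\pm\prod_{i=1}^m(1+t\lambda_i\pm\zeta_i).$$
They coincide for $m\le1$, and $\Lambda_0\ge2^{-m}$.

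The conditional $L^2$ norms of $\xi$ and $\zeta$ are at most
$$\bar\xi=C\min(A,B\sqrt h),\qquad\bar\zeta=C\max(A,B\sqrt h).$$
Since $AB\sqrt h=n^{-1/2}$,
$$\bar\xi(\bar\zeta+|t|\bar\xi)\le C(1+|t|)n^{-1/2}.$$
Expanding the products gives
$$\Lambda_1-\Lambda_0=\sum_{|\mathcal A|\ \mathrm{even},\ |\mathcal A|\ge2}\ \prod_{i\notin\mathcal A}(1+t\lambda_i)\Big\{\prod_{i\in\mathcal A}(\zeta_i+t\xi_i)-\prod_{i\in\mathcal A}\zeta_i\Big\}.$$
By telescoping and independence, each expression in braces has norm at most $m|t|\bar\xi(\bar\zeta+|t|\bar\xi)$. There are at most $2^m$ subsets, and $|1+t\lambda_i|\le2$. The squared Hellinger distance on the cube is thus at most
$$\mathrm E\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le C\,128^m\,1\{m\ge2\}\,\frac{t^2(1+|t|)^2}n .$$

The count $m$ is binomial with mean at most $Cn/M\le C$. Therefore
$$\mathrm E[128^m1\{m\ge2\}]\le\sum_{j\ge2}\frac{(Cn/M)^j}{j!}\le C(n/M)^2 .$$
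Summing over the $M$ cubes gives $H^2\le Ct^2(1+|t|)^2n/M$. The lemma follows from $\mathrm{TV}\le H$ and $M\ge Nn$. □

**Proof of Theorem 2.2.** Let $J_*=J$ if $\eta>\eta_0$, and $J_*=J_0$ otherwise.

*Upper bounds.* Laws that nearly attain the suprema in $R_{n,L}$ form a local sequence. For $\eta>\eta_0$, the bound follows from Theorem 2.1.

For $\eta\le\eta_0$, replace (2.2) by
$$\int K_h\tilde g\,du+J_0^{-1}\mathbb P_4\{K_h\mathbf x\tilde\epsilon/\sigma^2(z)\},$$
where $J_0$ and $\sigma^2$ are those of the center $P$. By (A.1), the part of the last term that involves $\Delta$ equals $\int K_h\Delta\,du+o_p(r)$. After averaging over permutations, the estimator is
$$\theta(P_n)+J_0^{-1}n^{-1}\sum_iK_h(u_i)\mathbf x_i\epsilon_i/\sigma^2(z_i)+o_p(r).$$
Hellinger convergence and the fourth moment bound imply $\sigma_n^2\to\sigma^2$ in $L^1(dz)$. The linear term therefore has mean zero and covariance $\{\nu_0J_0^{-1}+o(1)\}/(nh)$. This proves the upper bound for the truncated loss.

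*Choice of the perturbations.* Fix $\varphi$. We claim that $F$, $Q$ and $b$ can be chosen, independently of $N$, so that for any given $\delta>0$,
$$\limsup_n\,n\,\mathrm E_P\lambda^2\le\int\varphi^TJ_*\varphi\,dv+\delta. \tag{A.7}$$
If $\eta>\eta_0$, take $F=Q=0$. Then (A.7) follows from $nhr^2=1$ and $\bar\psi\to\psi$.

Suppose that $\eta\le\eta_0$. Let $F$ range over finite sums of products $\phi''(e)c(z)$, with $\phi\in C_c^\infty(\mathbb R)$ and $c$ a polynomial. If a function $Z(e,z)\in L^2(P)$ is orthogonal to all the resulting $F/f$, then for almost every $z$ its second distributional derivative in $e$ vanishes. Thus $Z$ is affine in $e$. The function $e/\sigma^2(z)-\psi$ is orthogonal to every such $Z$, because it is conditionally orthogonal to $1$ and $e$. It can therefore be approximated in $L^2(P)$ by $F/f$.

Having fixed $F$, choose $Q$ so that $Q(v,z)/q(u_0\mid z)$ approximates $\varphi(v)^T\mathbf x$ in $L^2(dv\,dz)$. This is possible because smooth compactly supported functions with integral zero are dense in $L^2(\mathbb R)$. Finally, choose $0\le b\le1$ equal to one outside a set of small volume.

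The functions $F/f$ and $Q/q$ are bounded. Hence these successive choices make $\lambda/r$, for large $n$, arbitrarily close in $L^2(f\,de\,dv\,dz)$ to
$$\varphi(v)^T\mathbf x\,\{\psi+e/\sigma^2(z)-\psi\}=\varphi(v)^T\mathbf x\,e/\sigma^2(z).$$
The squared norm of this function, with weight $q(u_0\mid z)w(z)$, is $\int\varphi^TJ_0\varphi\,dv$. This proves (A.7).

*Lower bounds.* We use the van Trees inequality [6] in the following form. Suppose that a regular one-parameter model has Fisher information at most $\mathcal I$ on $[-T,T]$. Then every estimator has Bayes squared error at least $(\mathcal I+\pi^2/T^2)^{-1}$ under the prior density $T^{-1}\cos^2\{\pi t/(2T)\}$.

For each fixed $\tau$, the density of $P^*_{t,\tau}$ is affine in $t$ and tends uniformly to one. The information in $n$ observations is therefore $\{1+o(1)\}n\mathrm E_P\lambda^2$, uniformly in $t$ and $\tau$. Apply the inequality and average over $\tau$. We may restrict an estimator $\hat t$ to $[-T,T]$, so that its loss is at most $4T^2$. Lemma A.1 then transfers the bound from $\bar P^*_t$ to $\bar P_t$, with an error of at most $CT^3(1+T)N^{-1/2}+o(1)$. Taking $\delta$ small, then $N$ large, and then $L$ large gives
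$$\lim_{L\to\infty}\liminf_n\ \inf_{\hat t}\ \sup\ \mathrm E(\hat t-t)^2\ge\Big(\int\varphi^TJ_*\varphi\,dv+\frac{\pi^2}{T^2}\Big)^{-1}. \tag{A.8}$$
Here the supremum is over $|t|\le T$ and over laws in $\mathcal U_n(P,L)$ with coefficient function $g_t$.

For such a law, the target is $a^T\theta(P)+trc_\varphi$, where $c_\varphi=\int Ka^T\varphi\,dv$. Suppose that $c_\varphi\ne0$. Given $T_n$, let $\hat t$ be the projection of $\{T_n-a^T\theta(P)\}/(rc_\varphi)$ onto $[-T,T]$. Once $L\ge4T^2c_\varphi^2$, the loss of $T_n$ is at least $c_\varphi^2(\hat t-t)^2$. Letting $T\to\infty$ in (A.8) gives the lower bound $c_\varphi^2/\int\varphi^TJ_*\varphi\,dv$. As $\varphi\to KJ_*^{-1}a$ in $L^2$, this tends to $\nu_0a^TJ_*^{-1}a$. □

**Proof of Theorem 2.3.** Let $f_*$ be the logistic density, with score $\psi_*(e)=\tanh(e/2)$. Choose $F=\phi'''$ with $\phi\in C_c^\infty(\mathbb R)$ and $\int F\psi_*\,de=1$. This is possible because $\psi_*$ is not a quadratic polynomial. Then $\int e^jF\,de=0$ for $j=0,1,2$.

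Consider the laws with
$$g=0,\qquad w=1,\qquad f=f_*+a_1(z)F(e),\qquad q=1+a_2(u,z),$$
where $\int a_2\,du=0$ for all $z$ and $\int a_2\mathbf x\mathbf x^T\,dz=0$ for all $u$. The pairs $(a_1,a_2)$ with finite norm
$$\|a_1\|_s+\sup_u\|a_2(u,\cdot)\|_\gamma+\sup_z\|a_2(\cdot,z)\|_\kappa$$
form a Banach space. Let $\mathcal S$ be a small open ball about zero in this space.

Every $P\in\mathcal S$ satisfies the conditions and has the properties listed in the theorem. Its score $\psi_P$, in the supremum norm, and its matrix $J_P$ depend continuously on $P$. If the ball is small enough, then
$$\chi_P(z)=\int F\psi_P\,de\in[1/2,3/2].$$

Define
$$O_n(P)=\frac1{nr}\sum_iK_h(u_i)\mathbf x_i\psi_P(y_i\mid z_i),\qquad\mathcal E_n(P)=\mathrm E_P\min\{1,\ |\hat\theta/r-J_P^{-1}O_n(P)|\}.$$
Each $\mathcal E_n$ is continuous on $\mathcal S$. Suppose that $\hat\theta$ is adaptive at every point of $\mathcal S$. Then, for each $j$, the relatively closed sets
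$$\mathcal C_{i,j}=\{P\in\mathcal S:\mathcal E_n(P)\le1/j\text{ for all }n\ge i\},\qquad i\ge1,$$
cover $\mathcal S$. By Baire's theorem, some $P\in\mathcal S$ lies on none of their boundaries. For every $j$, this $P$ is interior to some $\mathcal C_{i,j}$. Hence
$$\mathcal E_n(P_n)\to0\quad\text{whenever }P_n\to P\text{ in norm}. \tag{A.9}$$

Construct the alternatives at this $P$, with $\varphi=0$, $N=1$ and the above $F$. Take $Q=Q(v)$ with $\int Q=0$ and $\int KQ=1$. Take $b\ne0$ orthogonal to all polynomials of degree at most two. Since $\eta<\eta_0$, we have $\rho\to0$. The laws $P_{t,\tau}$ therefore belong to $\mathcal S$ for large $n$, and converge to $P$ in norm, uniformly in $\tau$.

The squared Hellinger distance between the $n$-fold products of $P^*_{t,\tau}$ and $P^*_{0,\tau}$ is at most $Ct^2n\mathrm E_P\lambda^2\le Ct^2$. By Lemma A.1, we can fix a small $t_0>0$ such that
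$$\limsup_n\mathrm{TV}(\bar P_{t_0},\bar P_0)\le1/2. \tag{A.10}$$

Under $P_{t,\tau}$, the difference $O_n(P)-O_n(P_{t,\tau})$ has variance $O(A^2)$. The first coordinate of its mean is
$$\frac{A_t}r\int b_\tau\chi_P\Big\{\int K_h\,q(u\mid z)\,du\Big\}dz+t\int b_\tau^2\chi_P\,dz .$$
Over uniform $\tau$, the first term has mean zero and variance $O\{A^2/(r^2M)\}=O(A^2h)$. The second term is $tc_n$, where $c_n\ge\frac12\int b^2>0$ does not depend on $\tau$.

By (A.9), $J_P\hat\theta/r=O_n(P_{t,\tau})+o_p(1)$ under $P_{t,\tau}$, uniformly in $\tau$. The first coordinate of the statistic $O_n(P)-J_P\hat\theta/r$ is therefore $tc_n+o_p(1)$ under $\bar P_t$, for $t=0$ and $t=t_0$. Comparing it with $t_0c_n/2$ distinguishes $\bar P_0$ from $\bar P_{t_0}$ with error probabilities tending to zero. This contradicts (A.10). □

**Proof of Corollary 3.1.** Here $J_*=\Gamma/V$. Take $h=(V/n)^{1/(2\beta+1)}$, so that
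$$Vr^2=h^{2\beta}=(V/n)^{2\eta_0}.$$
If the coefficient function has seminorm at most one, then $\theta(P')$ differs from its value at $u_0$ by at most $Ch^\beta$. The upper bound follows from the estimators in the proof of Theorem 2.2.

For the lower bound, fix $\varphi$ with $[\varphi]_\beta\le1$ and $a^T\varphi(0)\ne0$, and take $T=\sqrt V$. Then $[g_t]_\beta\le1$ for $|t|\le T$, and the target is $tr\,a^T\varphi(0)$. The same truncation argument, with (A.8), gives the lower bound
$$\frac{\{a^T\varphi(0)\}^2}{\int\varphi^T\Gamma\varphi\,dv+\pi^2}\;V^{2\eta_0}.\qquad\square$$
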